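# Universal Noise for Noisy, Iterative Algorithms: Sharp Lower Bounds on Maximal Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Issa, Esposito and Gastpar bound the generalization error of noisy, iterative algorithms through maximal leakage, and propose fitting the noise to the set in which the updates lie. We determine how much such fitting can gain. Suppose the updates are bounded in $L_p$-norm, for any $p\in[1,\infty]$. Then every noise of variance $\sigma^2$ per coordinate, however dependent its coordinates, has worst-case leakage at least that of i.i.d. Laplace noise of variance $\pi e\sigma^2$. This holds in every dimension and for every step size, and $\pi e$ cannot be lowered. For noise with independent coordinates, we prove a comparison theorem valid on all convex update sets. It yields the density of least variance that leaks no more than every unit-variance competitor on all these sets at once. Finally, we show that the known dimension-free bound for $L_1$-bounded updates has the optimal constant, and we characterize the convex sets on which independent noise admits such a bound.

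## 1. Introduction

A learning algorithm that reveals little about its training set cannot overfit it. Maximal leakage turns this principle into a high-probability guarantee. For the $0$–$1$ loss, a training set $S$ of $n$ samples and an output $W$, Esposito et al. (2021) show that
$$\Pr(|\text{gen-err}|\ge t)\le 2\exp\big(-2nt^2+\mathcal L(S\to W)\big).$$

Issa et al. (2023) bound $\mathcal L(S\to W)$ for algorithms that add noise to an $L_p$-bounded update at each step, and suggest using the bound to design the noise. They pair $p=2$ with Gaussian noise, $p=\infty$ with uniform noise, and $p=1$ with Laplace noise. They prove optimality only for $p=\infty$, among i.i.d. symmetric unimodal noises. This leaves open whether a noise tailored to the norm, the dimension and the step size could do much better.

We show that it cannot. Once its variance is multiplied by an explicit constant, one fixed i.i.d. noise does at least as well as every tailored noise. The table summarizes the results for competitors of unit variance. A body is *unconditional* if it is invariant under sign changes of the coordinates, as $L_p$-balls are.

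| Update sets | Competitors | I.i.d. noise that never leaks more | Its variance | Least possible among |
|---|---|---|---|---|
| unconditional convex | all noises | Laplace | $\pi e$ | Laplace densities |
| unconditional convex | independent coordinates | $q_s$ | $\kappa_s\approx1.7$ | all densities |
| all convex | independent coordinates | $q_c$ | $\kappa_c\approx2.7$ | all densities |
| all convex | independent coordinates | logistic | $\pi^2/3$ | logistic densities |
| all convex | all noises | none of finite variance | | |

Our contributions are the following:

- We give a general lower bound on the leakage of additive noise, in which the update set and the noise enter through separate factors (Proposition 3). It yields the constant $\pi e$ (Theorem 4).
- We characterize when one i.i.d. log-concave noise leaks no more than another on every convex set (Theorem 7), and construct the optimal densities $q_c$ and $q_s$ (Theorem 8).
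- We prove that no noise improves the dimension-free limit of Issa et al. for $p=1$ (Theorem 10), and identify the convex sets for which independent noise has dimension-free leakage (Theorem 11).

These lower bounds concern the worst-case leakage over the class of algorithms, with noise that is independent across steps. They limit what the leakage method can certify for the class. They are not lower bounds on the generalization error of a particular algorithm.

### 1.1 Related Work

The class of algorithms is due to Pensia et al. (2018), who bounded its mutual information. The closest work on maximal leakage after Issa et al. (2023) is Pääkkönen (2026). He proves that uniform noise is optimal among all laws in dimension one, and lists higher dimensions as open. For the analogous design problem in differential privacy, see Hardt and Talwar (2010) and Koufogiannis et al. (2015).

For Gaussian noise, the leakage of one step is the logarithm of a rescaled Wills functional. Its known inequalities (McMullen, 1991; Alonso-Gutiérrez et al., 2021), including the comparison theorem of Mourtada (2023), fix the noise and vary the set. Ours fix the set and vary the noise.

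For log-concave densities, the order in Theorem 7 is the dispersive order, which Lehmann (1988) used to compare one-dimensional location experiments. Our parametrization of log-concave densities comes from Bobkov (1996). Proposition 3 borrows an idea from quantile regression (Koenker and Bassett, 1978; Zou and Yuan, 2008): the performance of a piecewise linear loss depends on the noise only through a few quantiles and the density there. In regression this is an asymptotic fact. Here it becomes an exact identity.

## 2. Preliminaries, Setup, and a General Lower Bound

### 2.1 Preliminaries

If $Y$ has a conditional density given $X$, the maximal leakage is (Issa et al., 2020)
$$\mathcal L(X\to Y)=\log\int\operatorname*{ess\,sup}_{x} f_{Y|X}(y|x)\,dy .$$
For a density $f$ on $\mathbb R^d$ and a nonempty compact set $K$, define
$$M(f,K)=\sup_{A\subseteq K\text{ finite}}\int\max_{x\in A}f(w-x)\,dw,\qquad \Lambda(f,K)=\log M(f,K).$$
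As in Mourtada (2023), using finite sets makes the definition independent of the version of $f$. The value is unchanged if $f$ is translated, or if one invertible linear map is applied to both the noise and $K$.

**Lemma 1.**

(a) *If $f$ is continuous, then $M(f,K)=\int\sup_{x\in K}f(w-x)\,dw$.*

(b) *$M(\cdot,K)$ is convex and lower semicontinuous in $L^1$. Also, $M(f*k,K)\le M(f,K)$ for every density $k$.*

(c) *If $f$ is continuous and log-concave and $K$ is convex, then $r\mapsto\Lambda(f,rK)$ is concave on $[0,\infty)$ and vanishes at $0$.*

(d) *Let $f=e^{-\rho}$, where $\rho(y)=\sum_i\rho_i(y_i)$ and each $\rho_i$ is continuous with finitely many linear pieces. Then, for $\xi\sim f$ and $r\downarrow0$,*
$$M(f,rK)=1+r\,\mathbb E\max_{x\in K}\langle x,\nabla\rho(\xi)\rangle+o(r).$$

The proof is in Appendix A.

### 2.2 Problem Setup

Starting from a fixed $W_0$, the algorithms compute
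$$W_t=g(W_{t-1})-\eta_tF(W_{t-1},Z_t)+\xi_t,\qquad t=1,\dots,T.$$
The noise vectors $\xi_t$ have densities $f_t$ and are independent of each other and of $S$. The output $W$ is any function of $W^T=(W_1,\dots,W_T)$. We make two assumptions.

- **Assumption 1 (Sampling).** The batches $Z_t\subseteq S$ are selected independently of the noise.
- **Assumption 2 (Boundedness).** $-F(w,z)$ always lies in a compact set $K$.

Issa et al. (2023) take $K$ to be the $L_p$-ball of radius $L$. Their general bound is attained, so that $\Lambda$ is exactly the quantity to be minimized.

**Proposition 2.** *Given $K$, $(\eta_t)$ and $(f_t)$, the largest value of $\mathcal L(S\to W)$ over all such algorithms, sample sizes and data distributions is $\sum_{t=1}^T\Lambda(f_t,\eta_tK)$.*

**Proof.** The upper bound is essentially Proposition 3 of Issa et al. (2023). Let $D$ be countable and dense in $K$, and put $\bar f_t(w)=\sup_{x\in D}f_t(w-\eta_tx)$. Translation is continuous in $L^1$, so $f_t(\cdot-\eta_tx)\le\bar f_t$ almost everywhere for each $x\in K$. Hence $\int\bar f_t=M(f_t,\eta_tK)$. The density of $W^T$ given $S$ is dominated by $\prod_t\bar f_t(w_t-g(w_{t-1}))$, whose integral is $\prod_tM(f_t,\eta_tK)$.

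For equality, draw $n=T$ samples from a law that charges every point of $D$, and let $Z_t$ be the $t$-th sample. Take $g(w)=w$, $W=W^T$, and $F(w,z)=-z$, which is the gradient of a linear function. ∎

### 2.3 Notation

$B_p(r)$ is the centered $L_p$-ball of radius $r$ in $\mathbb R^d$. An *unconditional body* is a compact convex set with nonempty interior that is invariant under sign changes of the coordinates. We write $\gamma_\delta$ for the centered Gaussian density with covariance $\delta I$. We write $\mathrm{Lap}(v)$ for the density $(\lambda/2)^de^{-\lambda\|y\|_1}$ with coordinate variance $v=2/\lambda^2$. The distribution function of a density $f$ on $\mathbb R$ is $\Phi_f$. For $u\in(0,1)$, put $\bar u=\min(u,1-u)$.

### 2.4 General Lower Bound

We bound $M$ from below by decoding with a piecewise linear loss, whether or not that loss matches the noise.

Fix $\tau>0$ and a finite set $A$ whose affine hull is $\mathbb R^d$. Let
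$$H(s)=\tau\log\sum_{x\in A}e^{\langle x,s\rangle/\tau}.$$
Then $\nabla H(s)\in\operatorname{conv}A$, and $\nabla^2H(s)$ is positive definite. The difference $H(s)-\langle\nabla H(s),s\rangle$ is $\tau$ times the entropy of a law on $A$. Therefore
$$\langle\nabla H(s),s\rangle\ge\max_{x\in A}\langle x,s\rangle-\tau\log|A|.\tag{1}$$

For each coordinate $i$, choose *slopes* $a_{i,0}<\dots<a_{i,m}$ and *thresholds* $\theta_{i,1}\le\dots\le\theta_{i,m}$. Put $\theta_{i,0}=-\infty$ and $\theta_{i,m+1}=\infty$. The associated loss is
$$\rho(y)=\sum_{i=1}^d\Big(a_{i,0}y_i+\sum_{j=1}^m(a_{i,j}-a_{i,j-1})(y_i-\theta_{i,j})_+\Big).$$

Given $I\subseteq\{1,\dots,d\}$ and $j=(j_1,\dots,j_d)$, the *cell* $(I,j)$ consists of the pairs $(y,s)$ such that
$$
\begin{aligned}
&y_i=\theta_{i,j_i},&& s_i\in(a_{i,j_i-1},a_{i,j_i})&&\text{for } i\in I\quad(1\le j_i\le m),\\
&y_i\in(\theta_{i,j_i},\theta_{i,j_i+1}),&& s_i=a_{i,j_i}&&\text{for } i\notin I\quad(0\le j_i\le m).
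\end{aligned}
$$
Integrating over these ranges, define
$$c_{I,j}=\int\det\big(\nabla^2H(s)\big)_{I,I}\,ds_I,\qquad \Psi(f,\theta)=\sum_{I,j}c_{I,j}\int f(y)\,dy_{I^c}.\tag{2}$$
An integral over no variables is an evaluation, and $c_{\emptyset,j}=1$. The weights $c_{I,j}$ are nonnegative, and *they depend on neither the noise nor the thresholds*.

**Proposition 3.**

(a) *For every continuous density $f$ and all thresholds $\theta$, we have $M(f,\operatorname{conv}A)\ge\Psi(f,\theta)$.*

(b) *If $q\propto e^{-\rho}$ is a density, where $\rho$ has thresholds $\theta$, then $\Psi(q,\theta)\ge|A|^{-\tau}M(q,A)$.*

Since (a) holds for all thresholds, we may average it over random thresholds. Both main theorems follow by choosing their law suitably.

**Proof.** Let $\Gamma=\{(y,s):s\in\partial\rho(y)\}$. We claim that $(y,s)\mapsto y+\nabla H(s)$ is a bijection from $\Gamma$ onto $\mathbb R^d$. Write $\rho^*$ for the convex conjugate of $\rho$. The pair $(w-\nabla H(s),s)$ lies in $\Gamma$ exactly when $w-\nabla H(s)\in\partial\rho^*(s)$, that is, when $s$ minimizes
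$$H(s)+\rho^*(s)-\langle w,s\rangle .$$
This function is continuous and strictly convex on its domain, the compact box $\prod_i[a_{i,0},a_{i,m}]$. It therefore has exactly one minimizer, which proves the claim. Denote the preimage of $w$ by $(y(w),s(w))$.

The set $\Gamma$ is a product of $d$ staircases. It is the disjoint union of the cells and finitely many boxes of lower dimension, whose images are null sets. On the cell $(I,j)$, use $(s_I,y_{I^c})$ as coordinates. The Jacobian matrix of the bijection is then block triangular, with determinant $\det(\nabla^2H(s))_{I,I}$. Changing variables on each cell gives
$$\int f(y(w))\,dw=\Psi(f,\theta).\tag{3}$$

Since $w-y(w)\in\operatorname{conv}A$, this proves (a). For $x\in A$, convexity and (1) give
$$\rho(w-x)\ge\rho(y(w))+\langle s(w),\nabla H(s(w))-x\rangle\ge\rho(y(w))-\tau\log|A|.$$
Thus $\max_{x\in A}q(w-x)\le|A|^\tau q(y(w))$, and (b) follows from (3). ∎

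## 3. Boundedness in $L_p$-Norm

In this section the coordinates of the competing noise may be dependent.

**Theorem 4.** *Let $K\subset\mathbb R^d$ be an unconditional body. Let $\xi$ have any density $f$ on $\mathbb R^d$ with $\operatorname{Var}\xi_i\le\sigma^2$ for all $i$. Then*
$$\Lambda(f,K)\ \ge\ \Lambda\big(\mathrm{Lap}(\pi e\sigma^2),K\big)\ \ge\ \frac1{\sqrt{\pi e}}\,\Lambda\big(\mathrm{Lap}(\sigma^2),K\big).\tag{4}$$
*For $K=B_p(r)$ with $1\le p\le\infty$, it suffices that $\mathbb E\|\xi\|_2^2\le d\sigma^2$. For each such $p$, the first inequality fails for some $d$, $r$ and $f$ if $\pi e$ is replaced by a smaller constant.*

Combined with Proposition 2, this bounds the gain from noise design throughout the range $1\le p\le\infty$. At equal variance, no choice of noise lowers the worst-case leakage of Laplace noise by more than a factor $\sqrt{\pi e}<2.93$. The choice may depend on $p$, $d$, $L$ and the step size, and may change at every step.

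**Proof.** By Lemma 1(b), we may replace $f$ by $f*\gamma_\delta$ and $\sigma^2$ by $\sigma^2+\delta$, and let $\delta\to0$ at the end. So assume that $f$ is continuous and has bounded marginal densities $f_I$. Put $f_\emptyset=1$.

Let $A\subset K$ be finite, affinely spanning and invariant under sign changes. In every coordinate take $m=1$ and slopes $\pm\lambda$, where $\lambda/2=(2\pi e\sigma^2)^{-1/2}$. The function $H$ is invariant under sign changes, and so are the principal minors of its Hessian. Hence $c_{I,j}=c_I$ does not depend on $j$. Summing over $j$ in (2) gives
$$\Psi(f,\theta)=\sum_Ic_I\,f_I(\theta_I).$$

Now draw the threshold vector from $f$ itself. Jensen's inequality and the Gaussian maximum-entropy bound give
$$\mathbb Ef_I(\xi_I)\ge\exp\big(\mathbb E\log f_I(\xi_I)\big)\ge(2\pi e\sigma^2)^{-|I|/2}=(\lambda/2)^{|I|}.$$
The last quantity is $q_I(0)$ for the density $q\propto e^{-\lambda\|y\|_1}$, which is $\mathrm{Lap}(\pi e\sigma^2)$. By Proposition 3,
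$$M(f,K)\ge\mathbb E\,\Psi(f,\xi)\ge\Psi(q,0)\ge|A|^{-\tau}M(q,A).$$
Let $\tau\to0$ and take the supremum over $A$. Every finite subset of $K$ lies in some admissible $A$, so the first inequality follows. The second follows from scaling and Lemma 1(c).

If $K=B_p(r)$, average $f$ over all permutations of the coordinates. By convexity this does not increase $M$, and afterwards $\mathbb E\xi_i^2\le\sigma^2$ for all $i$.

For sharpness, let $f$ be uniform on $B=B_2(\sigma\sqrt{d+2})$. Its coordinates have variance $\sigma^2$, and $\operatorname{vol}(B)^{1/d}\to\sigma\sqrt{2\pi e}$ as $d\to\infty$. We have
$$M(f,B_p(r))\le\frac{\operatorname{vol}(B_p(r)+B)}{\operatorname{vol}B},\qquad M\big(\mathrm{Lap}(\kappa\sigma^2),B_p(r)\big)\ge\frac{\operatorname{vol}B_p(r)}{(2\kappa\sigma^2)^{d/2}}.$$
If $\kappa<\pi e$, fix $d$ such that $\operatorname{vol}B>(2\kappa\sigma^2)^{d/2}$. The ratio of the two numerators tends to $1$ as $r\to\infty$, so the Laplace noise eventually leaks more. ∎

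**Remark 5.** Issa et al. also allow $0<p<1$. There the theorem fails with any constant. Choose $c_p$ so that $f\propto\exp(-c_p\sum_i|y_i|^p)$ has unit coordinate variance. Subadditivity of $|\cdot|^p$ gives $f(w-x)\le e^{c_pr^p}f(w)$ for $x\in B_p(r)$, so $\Lambda(f,B_p(r))\le c_pr^p$ in every dimension. For Laplace noise, the points $re_1,\dots,re_d$ give
$$M\ge\mathbb E\max_ie^{\lambda(|\xi_i|-|\xi_i-r|)}\longrightarrow e^{\lambda r}\qquad(d\to\infty).$$
The ratio of $\lambda r$ to $c_pr^p$ is unbounded in $r$.

## 4. Boundedness in a Convex Set

We now allow any compact convex $K$, with no symmetry, and take the noise to have independent coordinates. All the explicit bounds of Issa et al. concern noise of this kind.

### 4.1 Comparing two noises

Let $f$ be a density on $\mathbb R$. Call an affine function $\ell$ *admissible* for $f$ if $\ell\ge0$ on $[0,1]$ and $f\le\ell\circ\Phi_f$ almost everywhere. The *profile* of $f$ is
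$$J_f(u)=\inf\{\ell(u):\ell\text{ admissible for }f\},\qquad 0<u<1,$$
with $\inf\emptyset=\infty$. If $f$ is bounded, continuous and positive, $J_f$ is the least concave majorant of $f\circ\Phi_f^{-1}$.

We use the following correspondence (Bobkov, 1996, Proposition A.1). If $f$ is log-concave, then $f\circ\Phi_f^{-1}$ is concave, and so equals $J_f$. Conversely, every positive concave function $J$ on $(0,1)$ is the profile of a log-concave density $q_J$, whose quantile function is $u\mapsto\int_{1/2}^udv/J(v)$. At the $u$-quantile, $-\log q_J$ has slope $-J'(u)$.

**Lemma 6.** *Let $f$ be any density on $\mathbb R$.*

(a) *$J_f$ is either positive and concave, or identically infinite.*

(b) *$\liminf_{\delta\to0}J_{f*\gamma_\delta}(u)\ge J_f(u)$ for every $u$.*

(c) *If $J$ is finite and concave and $J\ge J_f$, then $\operatorname{Var}q_J\le\operatorname{Var}f$.*

The proof is in Appendix A.

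**Theorem 7.**

(a) *Let $f_1,\dots,f_d$ be arbitrary densities on $\mathbb R$, and let $q_1,\dots,q_d$ be log-concave densities with $J_{q_i}\le J_{f_i}$. Then, for every compact convex $K\subset\mathbb R^d$,*
$$\Lambda(q_1\otimes\dots\otimes q_d,K)\le\Lambda(f_1\otimes\dots\otimes f_d,K).$$

(b) *Conversely, let $f$ be log-concave and $q$ arbitrary. If $\Lambda(q^{\otimes d},K)\le\Lambda(f^{\otimes d},K)$ for all $d$ and all compact convex $K$, then $J_q\le J_f$. If $f$ and $q$ are symmetric, it suffices to test unconditional bodies.*

Issa et al. (2023, Theorem 6) found that, on a cube, the leakage of a symmetric unimodal noise depends only on $f(0)$. Theorem 7 shows what remains of this on other sets. A symmetric log-concave $f$ satisfies $2f(0)\bar u\le J_f(u)\le f(0)$, and the two extremes are Laplace and uniform profiles. Among these densities with a given peak, *Laplace noise is therefore the best and uniform noise the worst on every convex set*. On a cube they tie.

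Part (a) is proved in Section 4.3, and part (b) in Appendix B.

### 4.2 The optimal universal noise

Call a density $q$ on $\mathbb R$ *universal* for a class of sets if
$$\Lambda(q^{\otimes d},K)\le\Lambda(f_1\otimes\dots\otimes f_d,K)$$
for every $d$, every $K\subset\mathbb R^d$ in the class, and all densities $f_i$ of variance at most $1$. Define
$$J_c(u)=\inf_{t>0}\sqrt{1-\frac{t^2}{\sinh^2t}}\;\Big(\bar u+\frac1{e^{2t}-1}\Big),\tag{5}$$
$$J_s(u)=\inf_{t>0}\sqrt{2-\frac{t^2+2t}{e^t-1}}\;\Big(\bar u+\frac1{2(e^t-1)}\Big).\tag{6}$$

**Theorem 8.** *The functions $J_c$ and $J_s$ are positive and concave. The density $q_c=q_{J_c}$ is universal for compact convex sets, and no density of smaller variance is. The same holds for $q_s=q_{J_s}$ and unconditional bodies. Moreover, a log-concave $q$ is universal for compact convex sets if and only if $J_q\le J_c$.*

The exact price in variance of using one noise for all update sets is thus
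$$\kappa_\bullet=\int_0^1\Big(\int_{1/2}^u\frac{dv}{J_\bullet(v)}\Big)^2du,\qquad\bullet\in\{c,s\}.$$
Numerically, $\kappa_c\approx2.7$ and $\kappa_s\approx1.7$. No proof uses these approximations. By Lemma 1(c), after rescaling to unit variance, $q_s$ leaks at most $\sqrt{\kappa_s}\approx1.3$ times as much as the best independent noise, on every $L_p$-ball with $p\ge1$.

Two standard families are also universal.

**Corollary 9.** *For compact convex sets, a logistic density is universal exactly when its variance is at least $\pi^2/3$. A Laplace density is universal exactly when its variance is at least $6$. No Gaussian or uniform density is universal.*

Both statements are proved in Appendix C.

### 4.3 Proof of Theorem 7(a)

Write $f=\bigotimes_if_i$, and translate each $q_i$ to have median $0$.

*Step 1: make $q_i$ piecewise exponential.* Fix $m\ge2$ and put $u_j=j/(m+1)$. Let $J_i^m$ be the piecewise linear function that vanishes at $0$ and $1$ and has the values
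$$J_i^m(u_j)=(1-1/m)J_{q_i}(u_j)+\zeta u_j(1-u_j),\qquad1\le j\le m.$$
Here $\zeta\in(0,1/m)$ is small enough that $J_i^m(u_j)<J_{q_i}(u_j)$ for all $i$ and $j$. The slopes of $J_i^m$ strictly decrease.

Let $q_i^m$ be the log-concave density with profile $J_i^m$ and median $0$. Then $q^m=\bigotimes_iq_i^m$ is proportional to $e^{-\rho}$ for a loss as in Section 2.4. Its slope $a_{i,j}$ is that of $-J_i^m$ on $(u_j,u_{j+1})$, and its threshold $\theta^*_{i,j}$ is the $u_j$-quantile of $q_i^m$.

As $m\to\infty$, $J_i^m\to J_{q_i}$ locally uniformly on $(0,1)$. The quantile functions and distribution functions therefore converge, and $q_i^m\to q_i$ pointwise inside the support of $q_i$. Scheffé's argument gives convergence in $L^1$. By lower semicontinuity, it suffices to prove $M(q^m,K)\le M(f,K)$ for each fixed $m$.

*Step 2: smooth $f_i$.* By Lemmas 1(b) and 6(b), we may replace each $f_i$ by $f_i*\gamma_\delta$, with $\delta$ so small that
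$$J_{f_i}(u_j)>J_i^m(u_j)\qquad\text{for all }i\text{ and }1\le j\le m.$$
Now $f_i$ is bounded, continuous and positive. Also, $\sup_{\|x\|_2\le R}f(\cdot-x)$ is integrable for every $R$, since this holds for the Gaussian density.

*Step 3: choose random thresholds.* Fix $i$, and put $\varphi=f_i\circ\Phi_{f_i}^{-1}$. The least concave majorant of $\varphi$ is the supremum of its chords. Hence there are finitely many points on the graph of $\varphi$ whose upper concave hull is defined at $u_1,\dots,u_m$ and exceeds $J_i^m$ there.

Draw $\omega_i$ uniformly from $(0,1)$. If $u\in[v,v']$, where $v<v'$ are the abscissae of consecutive vertices of the hull, set
$$U(u)=\begin{cases}v'&\text{if }\omega_i<(u-v)/(v'-v),\\ v&\text{otherwise.}\end{cases}$$
Then $U$ is nondecreasing, $\mathbb EU(u)=u$, and $\mathbb E\varphi(U(u))$ is the height of the hull at $u$. The thresholds $\Theta_{i,j}=\Phi_{f_i}^{-1}(U(u_j))$ are therefore ordered, and they satisfy
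$$\mathbb Ef_i(\Theta_{i,j})\ge q_i^m(\theta^*_{i,j}),\qquad \mathbb E\int_{\Theta_{i,j}}^{\Theta_{i,j+1}}f_i=\frac1{m+1}=\int_{\theta^*_{i,j}}^{\theta^*_{i,j+1}}q_i^m.\tag{7}$$
The first relation holds for $1\le j\le m$ and the second for $0\le j\le m$. Take $\omega_1,\dots,\omega_d$ independent.

*Step 4: compare term by term.* Suppose first that $K$ has nonempty interior, and let $A\subset K$ be finite and affinely spanning. Use the slopes of Step 1. For a product density, each integral of $f$ in (2) is a product of one factor per coordinate, of one of the two types in (7). The weights are nonnegative and do not depend on the thresholds. By independence and Proposition 3,
$$M(f,K)\ge\mathbb E\,\Psi(f,\Theta)\ge\Psi(q^m,\theta^*)\ge|A|^{-\tau}M(q^m,A).$$
Let $\tau\to0$ and take the supremum over $A$.

If $K$ has empty interior, apply this to $K+B_2(r)$ and let $r\downarrow0$. By Step 2 and dominated convergence, $M(f,K+B_2(r))\to M(f,K)$. ∎

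## 5. Boundedness in $L_1$-Norm and Dimension-Free Leakage

For $p=1$ and Laplace noise of variance $\sigma_t^2$, Issa et al. (2023, Theorem 8) show that the leakage is at most $\sum_t\sqrt2\,\eta_tL/\sigma_t$ in the limit $d\to\infty$. We ask whether the constant can be lowered, and whether the $L_1$-ball can be enlarged.

### 5.1 The constant

**Theorem 10.** *Let $d\ge16$. Every density $f$ on $\mathbb R^d$ with $\mathbb E\|\xi\|_2^2\le d\sigma^2$ satisfies*
$$\Lambda(f,B_1(r))\ge\Big(1-\frac4{\sqrt d}\Big)\frac{\sqrt2\,r}{\sigma+r/\sqrt d}.$$

As $d\to\infty$, the right side tends to $\sqrt2r/\sigma$. Their limit is therefore optimal among all noises, including dependent ones. The proof, in Appendix D, moves the noise along a flow of unit $L_1$-speed and bounds the expansion of volume.

### 5.2 The update set

Let $b(K)=\mathbb E\max_{x\in K}\langle x,\varepsilon\rangle$, where $\varepsilon$ is uniform on $\{-1,1\}^d$. For example, $b(B_1(r))=r$.

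**Theorem 11.** *Let $K$ be compact and convex, and let $f$ have independent coordinates of variance at most $\sigma^2$. Then*
$$\Lambda(f,K)\ge\log\Big(1+\frac{b(K)}{\sqrt3\,\sigma}\Big),\qquad\Lambda\big(\mathrm{Lap}(\sigma^2),K\big)\le\frac{\sqrt2\,b(K)}\sigma .$$
*Hence a sequence of compact convex sets $K_d\subset\mathbb R^d$ admits independent noise with bounded coordinate variances and bounded leakage if and only if $\sup_db(K_d)<\infty$.*

Bednorz and Latała (2014) prove that, for an absolute constant $C$, every such $K$ lies in $B_1(Cb(K))+G$ for some set $G$ of Gaussian width at most $Cb(K)$. Conversely, $b(G)$ is at most $\sqrt{\pi/2}$ times the Gaussian width of $G$. So the dimension-free phenomenon extends exactly to the convex subsets of a bounded $L_1$-ball plus a set of bounded Gaussian width.

The upper bound in the theorem is the Laplace analogue of the inequality of McMullen (1991).

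**Proof.** Let $q\propto e^{-\lambda\|y\|_1}$. Integrating over level sets gives
$$M(q,rK)=(\lambda/2)^d\int_0^\infty\lambda e^{-\lambda t}\operatorname{vol}\big(rK+B_1(t)\big)\,dt .$$
By Minkowski's theorem on mixed volumes, this is a polynomial in $r$ with nonnegative coefficients. By Lemma 1(d), it begins with $1+\lambda b(K)r$. By Lemma 1(c), its logarithm is concave. Hence
$$1+\lambda b(K)\le M(q,K)\le e^{\lambda b(K)}.$$
For the upper bound, take $\lambda=\sqrt2/\sigma$. For the lower bound, Corollary 9 gives $M(f,K)\ge M(q,K)$ when $\lambda=1/(\sqrt3\sigma)$. ∎

**Remark 12.** Section 3 assumes that $K$ is unconditional, and Section 4 assumes that the noise has independent coordinates. The two assumptions cannot both be dropped.

For a Haar-random orthogonal matrix $O$ and a standard Gaussian vector $\Xi$,
$$\mathbb E\,b(OB_1(1))=\sqrt d\,\frac{\mathbb E\|\Xi\|_\infty}{\mathbb E\|\Xi\|_2}\ge\mathbb E\|\Xi\|_\infty\to\infty .$$
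By Theorem 11, every i.i.d. noise of finite variance thus has unbounded leakage on suitably rotated $L_1$-balls. Yet the correspondingly rotated $\mathrm{Lap}(1)$ noise has identity covariance and leaks at most $\sqrt2$.

## Appendix A. Proofs of Lemmas 1 and 6

**Lemma 1.** Part (a) is monotone convergence along a countable dense subset of $K$.

For (b), each functional $f\mapsto\int\max_{x\in A}f(w-x)\,dw$ is convex and $|A|$-Lipschitz in $L^1$. Moving the maximum inside the convolution integral shows that convolution does not increase it. Now take the supremum over $A$.

For (c), the set $\{(x,r):r\ge0,\ x\in rK\}$ is convex. So $(w,r)\mapsto\sup_{x\in rK}f(w-x)$ is log-concave, and by Prékopa's theorem so is its integral over $w$. This argument appears in Alonso-Gutiérrez et al. (2021).

For (d), write
$$M(f,rK)=\mathbb E\exp\Big(\max_{x\in K}\big(\rho(\xi)-\rho(\xi-rx)\big)\Big).$$
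The exponent is $O(r)$ uniformly in $\xi$. For almost every $\xi$, it equals $r\max_{x\in K}\langle x,\nabla\rho(\xi)\rangle$ once $r$ is small. Dominated convergence completes the proof. ∎

**Lemma 6.** An affine function that is nonnegative on $[0,1]$ satisfies $\max_{[0,1]}\ell\le\ell(u)/\bar u$. Hence $J_f(u)\ge\bar u\,\|f\|_\infty>0$. An infimum of affine functions is concave, so (a) holds.

For (b), suppose that $\delta_k\to0$, that $\ell_k$ is admissible for $f*\gamma_{\delta_k}$, and that $\ell_k(u)\to c<\infty$. By the same bound, a subsequence of $(\ell_k)$ converges uniformly on $[0,1]$ to some $\ell$. Along a further subsequence, $f*\gamma_{\delta_k}\to f$ almost everywhere. The distribution functions also converge. Thus $\ell$ is admissible for $f$, and $J_f(u)\le c$.

For (c), note that $J_f$ is the infimum of countably many admissible functions. So $f\le J\circ\Phi_f$ almost everywhere on the interval $\{0<\Phi_f<1\}$. On this interval the map
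$$y\mapsto\int_{1/2}^{\Phi_f(y)}\frac{dv}{J(v)}$$
is locally absolutely continuous with derivative in $[0,1]$, hence $1$-Lipschitz. It transports $f$ to $q_J$, and a $1$-Lipschitz map does not increase variance. ∎

## Appendix B. Proof of Theorem 7(b)

*General case.* Fix a rational $u\in(0,1)$, and take $d$ such that $k=(1-u)d$ is an integer. Let
$$K=\Big\{x\in[0,1]^d:\sum_ix_i=k\Big\}.$$
Put $y_0=\Phi_f^{-1}(u)$, and let $a$ be a supergradient of $\log f$ at $y_0$. For $x\in rK$,
$$\prod_if(w_i-x_i)=e^{-ark}\prod_if(w_i-x_i)e^{ax_i}.$$
Each factor in the last product is log-concave in $x_i$. Its maximum over $[0,r]$ is attained at $w_i-y_0$ clipped to $[0,r]$. Integrating these maxima gives
$$M(f^{\otimes d},rK)\le e^{-ark}\Big(u+f(y_0)\int_0^re^{at}dt+(1-u)e^{ar}\Big)^d.$$
For fixed $d$ and $r\downarrow0$, it follows that $\Lambda(f^{\otimes d},rK)\le rdJ_f(u)+O(r^2)$.

Now take any finite $c$ with $0<c\le J_q(u)$. By concavity, the tent
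$$J(v)=c\min\Big(\frac vu,\frac{1-v}{1-u}\Big)$$
lies below $J_q$. Theorem 7(a) and Lemma 1(d) give
$$\Lambda(q^{\otimes d},rK)\ge\Lambda(q_J^{\otimes d},rK)=r\,\mathbb E\max_{x\in K}\langle x,s\rangle+o(r).$$
Here the $s_i$ are independent, equal to $c/(1-u)$ with probability $1-u$ and to $-c/u$ otherwise.

Letting $r\downarrow0$ yields $d^{-1}\mathbb E\max_{x\in K}\langle x,s\rangle\le J_f(u)$. The maximum is the sum of the $k$ largest $s_i$. By the law of large numbers, the left side tends to $c$ as $d\to\infty$. So $J_q(u)\le J_f(u)$ for rational $u$, and for all $u$ by continuity.

*Symmetric case.* Fix a rational $u<1/2$, and take $d$ such that $k=2ud$ is an integer. Let $K=B_\infty(1)\cap B_1(k)$. Put $y_0=\Phi_f^{-1}(1-u)$, and let $-a\le0$ be a supergradient of $\log f$ at $y_0$. For $x\in rK$,
$$\prod_if(w_i-x_i)\le e^{ark}\prod_if(w_i-x_i)e^{-a|x_i|}.$$
Each factor in the last product is maximized at $\operatorname{sign}(w_i)(|w_i|-y_0)_+$ clipped to $[-r,r]$. Hence
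$$M(f^{\otimes d},rK)\le e^{ark}\Big(1-2u+2f(y_0)\int_0^re^{-at}dt+2ue^{-ar}\Big)^d,$$
and $\Lambda(f^{\otimes d},rK)\le2rdJ_f(u)+O(r^2)$.

For the lower bound, use the trapezoid $J(v)=c\min(\bar v/u,1)$, which lies below the symmetric function $J_q$. Now $|s_i|=c/u$ with probability $2u$, and $s_i=0$ otherwise. The maximum over $K$ is the sum of the $k$ largest $|s_i|$, whose mean is $(2c+o(1))d$. As before, $c\le J_f(u)$. Symmetry and continuity extend the inequality to all $u$. ∎

## Appendix C. Proofs of Theorem 8 and Corollary 9

*Elementary profiles.* Let $\mathcal E_c$ consist of the nonzero functions $\alpha(1-u)+\beta u$, and $\mathcal E_s$ of the nonzero functions $\alpha+\beta\bar u$, with $\alpha,\beta\ge0$ in both cases. For $a,t>0$, direct integration gives the following.

- The density proportional to $e^{ay}$ on $[0,2t/a]$ has profile $a\big(u+\frac1{e^{2t}-1}\big)$ and variance $a^{-2}\big(1-\frac{t^2}{\sinh^2t}\big)$.
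- The density proportional to $e^{-a|y|}$ on $[-t/a,t/a]$ has profile $a\big(\bar u+\frac1{2(e^t-1)}\big)$ and variance $a^{-2}\big(2-\frac{t^2+2t}{e^t-1}\big)$.

Together with reflections and the limits $t\to0$ and $t\to\infty$, these exhaust $\mathcal E_c$ and $\mathcal E_s$. So (5) and (6) say that
$$J_\bullet=\inf\{\ell\in\mathcal E_\bullet:\operatorname{Var}q_\ell=1\}.\tag{8}$$
In particular, both functions are concave.

*Positivity.* Consider a unit-variance member of the first family. Its endpoint values are $\alpha=a/(e^{2t}-1)$ and $\beta=e^{2t}\alpha$. By Cauchy–Schwarz,
$$\frac{\ell(u)}{u(1-u)}=\frac\alpha u+\frac\beta{1-u}\ge(\sqrt\alpha+\sqrt\beta)^2=a\coth(t/2).$$
Since $t\le2\sinh(t/2)$, we have $a^2=1-t^2/\sinh^2t\ge\tanh^2(t/2)$. Together with the limit $t\to\infty$ in (5), this gives
$$u(1-u)\le J_c(u)\le\bar u.\tag{9}$$

*Universality.* Let $\operatorname{Var}f\le1$. We claim that $J_f\ge J_c$, and we may assume that $J_f$ is finite. A supporting line of $J_f$ at $u$ is a function $\ell\in\mathcal E_c$ with $\ell\ge J_f$ and $\ell(u)=J_f(u)$. By Lemma 6(c), $V=\operatorname{Var}q_\ell\le1$. The profile $\sqrt V\ell$ has unit variance, so (8) gives
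$$J_f(u)=\ell(u)\ge\sqrt V\,\ell(u)\ge J_c(u).$$
By Theorem 7(a), every log-concave $q$ with $J_q\le J_c$ is universal. Applying the claim to the unit-variance members of $\mathcal E_s$ also shows that $J_s\ge J_c>0$.

Now let $K$ be unconditional. Center each $f_i$ and replace it by $(f_i(y)+f_i(-y))/2$. This preserves the variances. The new product density is an average of sign changes of the old one, so $M$ does not increase.

For symmetric $f$, a finite profile $J_f$ is symmetric and nondecreasing on $(0,1/2]$. It is therefore touched from above, at any given point, by a member of $\mathcal E_s$. The same argument gives $J_f\ge J_s$, so $q_s$ is universal for unconditional bodies.

*Optimality.* Let $q$ be any density that is universal for compact convex sets. Apply Theorem 7(b) with $f=q_\ell$, for each $\ell$ in (8). This gives $J_q\le J_c$, and Lemma 6(c) gives $\operatorname{Var}q\ge\operatorname{Var}q_c$.

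For unconditional bodies, we may assume that $q$ has finite variance, and symmetrize it as above. It remains universal and keeps its variance. The symmetric case of Theorem 7(b) gives $J_q\le J_s$, so $\operatorname{Var}q\ge\operatorname{Var}q_s$. This proves Theorem 8.

*Corollary 9.* The logistic density of scale $s$ has profile $u(1-u)/s$ and variance $\pi^2s^2/3$. By (9), its profile lies below $J_c$ exactly when $s\ge1$. For Gaussian and uniform densities, $J_q(u)/u\to\infty$ as $u\to0$, so $J_q\le J_c$ fails.

The Laplace density of rate $\lambda$ has profile $\lambda\bar u$. By concavity, this lies below $J_c$ exactly when $\lambda/2\le J_c(1/2)$. It remains to show that $J_c(1/2)=1/\sqrt{12}$. The uniform density gives the upper bound.

The lower bound is a known estimate for a log-concave density at its median (Bobkov, 1999), and here it has a short proof. Let $\ell\in\mathcal E_c$ have unit variance and quantile function $Q$, and let $U$ be uniform on $(0,1)$. By Cauchy–Schwarz, integration by parts and Jensen's inequality,
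$$\frac1{\sqrt{12}}\ge\operatorname{Cov}(Q(U),U)=\int_0^1\frac{u(1-u)}{2\ell(u)}\,du\ge\frac1{12\,\ell(1/2)}.$$
The condition for universality is thus $\lambda\le1/\sqrt3$, that is, $2/\lambda^2\ge6$. ∎

## Appendix D. Proof of Theorem 10

As in Theorem 4, we may assume that $f$ is continuous. On the open positive orthant, define
$$\lambda=\frac{\sqrt{2d}}{\|y\|_2},\qquad\psi_i=y_i+\frac\lambda2y_i^2,\qquad N=\sum_i\psi_i=\|y\|_1+\frac d\lambda,\qquad v=\frac\psi N.$$
Extend the vector field $v$ to the other open orthants by reflection. For fixed $\lambda$, the function $\psi_i$ is the dual certificate for the optimality of scalar Laplace noise in differential privacy; compare Koufogiannis et al. (2015).

We first bound the divergence of $v$. With $\lambda$ held fixed, it equals
$$\frac{\sum_i(1+\lambda y_i)}N-\frac{\sum_iv_i(1+\lambda y_i)}N\ \ge\ \lambda-\frac{\lambda(1+\sqrt{2d})}d .$$
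Here we used $\sum_iv_i=1$, $\lambda y_i\le\sqrt{2d}$ and $N\ge d/\lambda$.

Next, both $\partial_\lambda\log\psi_i$ and $\partial_\lambda\log\sum_k\psi_k$ lie in $[0,1/\lambda]$, so $|\partial_\lambda v_i|\le v_i/\lambda$. Also, $|\partial\lambda/\partial y_i|\le\lambda/\|y\|_2$. The dependence of $\lambda$ on $y$ therefore changes the divergence by at most $1/\|y\|_2=\lambda/\sqrt{2d}$. Altogether,
$$\operatorname{div}v(y)\ge\Big(1-\frac4{\sqrt d}\Big)\frac{\sqrt{2d}}{\|y\|_2}.$$

The field is smooth on each open orthant, points away from the coordinate hyperplanes, and has $\|v\|_1=1$. Its time-$r$ flow $R$ is thus defined and injective on the union of the open orthants, and $R(y)-y\in B_1(r)$. The Euclidean norm along the trajectory from $y$ is at most $\|y\|_2+r$. Liouville's formula gives
$$\log\det DR(y)\ge r\Big(1-\frac4{\sqrt d}\Big)\frac{\sqrt{2d}}{\|y\|_2+r}.$$
Substituting $w=R(y)$ in Lemma 1(a) gives $M(f,B_1(r))\ge\mathbb E\det DR(\xi)$. Two applications of Jensen's inequality, together with $\mathbb E\|\xi\|_2\le\sigma\sqrt d$, complete the proof. ∎
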